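\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Sharp conditions for stable gains and absence of arbitrage\\ in subordinated L\'evy models}
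\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the functional CLT for financial gains of S\o jmark \& Wunderlich, and the pricing theory behind it, extend to prices driven by uncorrelated but arbitrarily coupled continuous-time random walks (CTRWs). Suppose the limiting waiting times form a driftless subordinator of infinite activity with a positive L\'evy density. We give necessary and sufficient conditions for the limit to be a semimartingale, and for it to have an equivalent local martingale measure on every finite horizon. With $\alpha$-stable innovations and $\beta$-stable waiting times in the limit, we construct, for all $\alpha\in[1,2)$ and $\beta\in(0,1)$, a CTRW with symmetric innovations whose limit is not a semimartingale in any filtration. We also show that the known sufficient centering condition for stability of the gains is necessary. Finally, let $\alpha>1$, let the risk free rate be $r>0$, and let interest be credited at the ticks at a rate $\rho\ge0$. Then an uncoupled limit is free of arbitrage if and only if $\rho=r/\beta$. For every other $\rho$, the limit of a symmetric generalised L\'evy walk with $\alpha<2$ is free of arbitrage if and only if $1/\beta>1/\alpha+1/2$.
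\end{abstract}

\section{Introduction}

This paper is about the tick-by-tick price models of S\o jmark \& Wunderlich \cite[Sect.~4]{SW}. In these models, the log-price is a CTRW whose innovations may depend on the preceding waiting times, and interest is credited whenever the price moves. According to \cite[Prop.~4.1]{SW}, the scaling limit is a semimartingale and the financial gains converge along with the trading strategies. The limit is intended for the option pricing theory of Jacquier \& Torricelli \cite{JT}. In the revised version of the companion paper \cite{SW2}, the underlying convergence theorem carries a conditional centering assumption, recalled in \eqref{eq:CC} below. This is the most general sufficient condition known to us.

We find the exact range of validity of the semimartingale property, of stability of the gains, and of absence of arbitrage. All three can fail for the same reason: the time for which the price has been standing still is observable, and it carries information about the next move.

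Section \ref{sect:semi} gives an integral test for the semimartingale property (Theorem \ref{thm:semi}) and an example which fails it. Section \ref{sect:gain} shows that \eqref{eq:CC} cannot be weakened (Proposition \ref{prop:gain}). Section \ref{sect:arb} characterises the limits that have equivalent local martingale measures on all finite horizons (Theorem \ref{thm:arb}). The two theorems hold for any L\'evy pair whose subordinator satisfies \eqref{eq:A} below, and so they cover tempered models. Section \ref{sect:interest} treats stable limits with $\alpha>1$, a positive interest rate, and a coupling of finite variance. There we find the fair crediting rate $r/\beta$ and the phase boundary $1/\beta=1/\alpha+1/2$ (Theorem \ref{thm:phase}).

It follows that two statements of \cite{SW} need amending. Proposition 4.1 of that paper does not hold for every coupling, even when $r=0$ (Example \ref{ex:nonsemi}). Moreover, for $r\neq0$, the limiting price differs from the one stated there (Remark \ref{rem:limit}), and in the uncoupled case with $r>0$ and $\alpha>1$ the correct limit admits arbitrage.

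\subsection{Tick-by-tick prices and their scaling limits}\label{subsect:CTRW}

Let $(\zeta_k,J_k)_{k\ge1}$ be i.i.d.~copies of a pair $(\zeta,J)$ with $J>0$. The model is \emph{uncoupled} if $\zeta$ and $J$ are independent, but we allow any dependence. Set $L_k:=J_1+\dots+J_k$ and $N(t):=\max\{k\ge0:L_k\le t\}$. We assume the J1 convergence
\begin{equation}\label{eq:doa}
\Big(n^{-1/\alpha}\sum_{k\le n\bullet}\zeta_k,\; n^{-1/\beta}L_{\lfloor n\bullet\rfloor}\Big)\;\Rightarrow\;(Z,D),
\end{equation}
where $Z$ is a non-degenerate strictly $\alpha$-stable L\'evy process with $\alpha\in[1,2]$, and $D$ is a $\beta$-stable subordinator with $\beta\in(0,1)$. With $\gamma:=\beta/\alpha$ and $\rho\in\R$, the prices are
\begin{equation}\label{eq:price}
S^n_t:=e^{R^n_t},\qquad R^n_t:=\sum_{k=1}^{N(nt)}\big(n^{-\gamma}\zeta_k+\rho\, n^{-1}J_k\big).
\end{equation}
Their filtration $\F^n$ is generated by the times and sizes of the ticks that have occurred. The model of \cite{SW} is the case where $\rho$ equals the risk free rate $r$.

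For a strictly increasing subordinator $D$, the inverse $E_t:=\inf\{u:D_u>t\}$ is continuous. Given a c\`adl\`ag process $Y$, define
\[
Y^\circ_t:=Y_{E_t}\ \text{ if } D_{E_t}=t,\qquad Y^\circ_t:=Y_{E_t-}\ \text{ if } D_{E_t}>t.
\]
This is the process written $((Y^-)_{D^{-1}})^+$ in \cite{SW}. It is constant on each interval $[D_{u-},D_u)$, it satisfies $Y^\circ_{D_u}=Y_u$, and it makes the jump $\Delta Y_u$ at time $D_u$.

Consider a row-wise i.i.d.~array of (possibly vector-valued) jumps and waiting times whose partial sums converge in J1 to a L\'evy process $(Y,D)$, with $D$ strictly increasing. By \cite{SH,JKMS}, the associated CTRWs converge in J1 to $Y^\circ$. In the setting of \eqref{eq:doa}, we have $n^{-\beta}N(n\bullet)\Rightarrow E$ and
\begin{equation}\label{eq:limit}
S^n\;\Rightarrow\;S:=\exp\big((Z+\rho D)^\circ\big)=\exp(Z^\circ+\rho\, G),\qquad G:=D^\circ .
\end{equation}

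\begin{remark}\label{rem:limit}
In \cite{SW}, the limit is given with $rt$ in place of $rG_t$, on the grounds that $t-L_{N(nt)}/n$ is bounded by $J_{N(nt)}/n$. The correct bound is the waiting time in progress, $J_{N(nt)+1}/n$, which does not vanish. Indeed, $G_t/t$ has the $\mathrm{Beta}(\beta,1-\beta)$ law \cite[Prop.~4.2]{JT}.
\end{remark}

\subsection{From operational time to calendar time}\label{subsect:general}

In Sections \ref{sect:semi} and \ref{sect:arb}, $(Y,D)$ is any two-dimensional L\'evy process such that
\begin{equation}\label{eq:A}\tag{A}
\begin{gathered}
D \text{ is a driftless subordinator with L\'evy measure } \Pi(\mathrm{d}a)=\pi(a)\diff a,\\
\text{where } 0<\pi<\infty \text{ on } (0,\infty) \text{ and } \Pi(0,\infty)=\infty.
\end{gathered}
\end{equation}
We write $\bar\Pi(a):=\Pi(a,\infty)$ and $\lambda:=\pi/\bar\Pi$. The L\'evy measure of $(Y,D)$ disintegrates as
\[
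\nu_0(\mathrm{d}y)\,\delta_0(\mathrm{d}a)+K_a(\mathrm{d}y)\,\Pi(\mathrm{d}a),
\]
where the probability kernel $K_a$ is the law of the price move that ends a waiting period of length $a$.

Set $X:=Y^\circ$, $G:=D^\circ$, and $A_t:=t-G_{t-}$. The \emph{age} $A$ is left continuous. It equals $t-D_{u-}$ on each waiting period $(D_{u-},D_u]$ and vanishes on the remaining set of times, which is Lebesgue null. Let $\G$ and $\F$ be the usual augmentations of the filtrations generated by $(Y,D)$ and by $(X,G,E)$, respectively. Thus $\F$, like $\F^n$, records both the price and the clock. We use the notation of \cite{JS} for integrals against semimartingales ($H\cdot X$) and random measures ($W*\mu$), and ucp means uniformly on compacts in probability.

By the \emph{stable case} we mean $Y=Z+\rho D$ with $(Z,D)$ as in \eqref{eq:doa}. The L\'evy measure $\nu$ of $(Z,D)$ satisfies $\nu\{ya^{-\gamma}\in B,\,a>x\}=x^{-\beta}\nu\{ya^{-\gamma}\in B,\,a>1\}$, by scaling. Hence there is a random variable $\xi$ such that
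\begin{equation}\label{eq:xi}
\lambda(a)=\beta/a\qquad\text{and}\qquad K_a=\mathrm{Law}(a^\gamma\xi+\rho a).
\end{equation}
Its law is the weak limit, as $x\to\infty$, of the law of $J^{-\gamma}\zeta$ given $J>x$. Since $\nu\{|y|>1\}<\infty$, we have $\E|\xi|^\alpha<\infty$. If the model is uncoupled, or if $\alpha=2$, then $\xi=0$.

The following lemma is used throughout. Part (a) is an excursion computation of a classical kind, going back to Az\'ema \cite{Azema} for the age process. The role of the age as a state variable for CTRW limits is developed in \cite{MS}.

\begin{lemma}\label{lem:calendar}
Assume \eqref{eq:A}.
\begin{enumerate}[(a)]
\item The random measure $\mu:=\sum_{t:\Delta G_t>0}\delta_{(t,\Delta X_t)}$ has $\F$-compensator $\eta(\mathrm{d}t,\mathrm{d}y):=\lambda(A_t)K_{A_t}(\mathrm{d}y)\diff t$.
\item If $M$ is a $\G$-martingale and $M_E$ is $\F$-adapted, then $M_E$ is an $\F$-local martingale.
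\item For a Borel function $g:(0,\infty)\to[0,\infty]$, let $\Lambda^g_t:=\int_0^t g(A_s)\lambda(A_s)\diff s$. If $\int g\diff\Pi<\infty$, then $\Lambda^g$ is a.s.~finite. If $\int_0^Tg\diff\Pi=\infty$ for some $T<\infty$, then $\Pro(\Lambda^g_t=\infty)>0$ for large $t$. If this integral is infinite for every $T>0$, then $\Lambda^g_t=\infty$ a.s.~for every $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $H\ge0$ be $\F$-predictable. We claim that, almost surely,
\begin{equation}\label{eq:Hhat}
H_{D_{u-}+a}=\hat H(u,a)\qquad\text{whenever } 0<a\le\Delta D_u,
\end{equation}
for some $\hat H\ge0$ which is measurable for the product of the $\G$-predictable and Borel $\sigma$-fields. Up to indistinguishability, $H$ is predictable for the raw filtration of $W:=(X,G,E)$. On $(0,\infty)$, the corresponding predictable $\sigma$-field is generated by the processes $H_t=f(W_s)\ind_{\{t>s\}}$. For these, we can take
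\[
\hat H(u,a)=f(W_s)\ind_{\{E_s<u\}}+f(Y_{u-},D_{u-},u)\ind_{\{D_{u-}\le s<D_{u-}+a\}},
\]
since $E_s$ is a $\G$-stopping time and $W_s$ is $\mathcal G_{E_s}$-measurable. The claim follows by a monotone class argument.

Now let $f\ge0$ be Borel and write $K_af:=\int f\diff K_a$. The compensation formula for the jumps of $(Y,D)$ gives
\begin{align*}
\E\big[(Hf)*\mu_\infty\big]&=\E\sum_{u:\Delta D_u>0}\hat H(u,\Delta D_u)f(\Delta Y_u)=\E\int_0^\infty\!\!\int_0^\infty\hat H(u,a)\,K_af\;\pi(a)\diff a\diff u,\\
\E\big[(Hf)*\eta_\infty\big]&=\E\sum_{u}\int_0^{\Delta D_u}\!\hat H(u,a)\lambda(a)K_af\diff a=\E\int_0^\infty\!\!\int_0^\infty\hat H(u,a)\,K_af\;\lambda(a)\bar\Pi(a)\diff a\diff u.
\end{align*}
These agree, because $\lambda\bar\Pi=\pi$.

(b) The $D_k=\inf\{t:E_t>k\}$ are $\F$-stopping times increasing to infinity. Stopping $M_E$ at $D_k$ gives $M_{E\wedge k}$, which is a $(\mathcal G_{E_t})$-martingale by optional sampling. It is $\F$-adapted and $\mathcal F_t\subseteq\mathcal G_{E_t}$, so it is an $\F$-martingale.

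(c) With $\Gamma(a):=\int_0^ag\lambda$, we have
\[
\Lambda^g_{D_u}=\sum_{v\le u}\Gamma(\Delta D_v)\qquad\text{and}\qquad\int\Gamma(a\wedge T)\,\Pi(\mathrm{d}a)=\int_0^Tg\diff\Pi,\quad T\le\infty.
\]
Taking $T=\infty$ proves the first assertion. Suppose that $\int_0^Tg\diff\Pi=\infty$ with $T<\infty$. If $\Gamma(T)<\infty$, then $\int(1\wedge\Gamma)\diff\Pi=\infty$. The Poisson sum is then a.s.~infinite for all $u>0$, and so is $\Lambda_t^g$ for all $t>0$. If $\Gamma(T)=\infty$, then $\Lambda^g$ is infinite once a waiting period longer than $T$ has been completed. The first such time is finite, and it tends to zero as $T\downarrow0$. This gives the other two assertions.
\end{proof}

\section{The semimartingale property of coupled limits}\label{sect:semi}

The two models of \cite{JT} are semimartingales, because each is a time-changed L\'evy process. In the stable case, \cite[Thm.~3.6]{SW2} obtains the semimartingale property under \eqref{eq:CC}. In general, however, $Y^\circ$ differs from the time-changed process $Y_E$: it postpones each coupled jump to the end of its waiting period. An abstract description of the semimartingales attached to a Markov process is given in \cite{CJPS}. For CTRW limits, there is an explicit test in terms of
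\[
m(a):=\int_{|y|\le1}y\,K_a(\mathrm{d}y).
\]

\begin{theorem}\label{thm:semi}
Assume \eqref{eq:A}. If
\begin{equation}\label{eq:SM}\tag{SM}
\int_0^\infty|m(a)|\,\Pi(\mathrm{d}a)<\infty,
\end{equation}
then $X$ is an $\F$-semimartingale. In that case, the ucp limit
\begin{equation}\label{eq:Y0}
Y^0_u:=Y_u-\lim_{\eps\downarrow0}\sum_{v\le u}\Delta Y_v\ind_{\{\Delta D_v>\eps\}}
\end{equation}
exists, it is a L\'evy process, and $\ind_{\{A=0\}}\cdot X=Y^0_E$. If \eqref{eq:SM} fails, then there is no filtration and no $T>0$ for which $X$ is a semimartingale on $[0,T]$.
\end{theorem}

\begin{proof}
For a Borel function $h$ with $|h|\le1$, set $Y^{h,\eps}_u:=\sum_{v\le u}h(\Delta D_v)\Delta Y_v\ind_{\{\Delta D_v>\eps\}}$. Then
\begin{equation}\label{eq:LI}
Y^{h,\eps}_u-u\int_\eps^\infty hm\diff\Pi\quad\text{converges ucp as }\eps\downarrow0.
\end{equation}
Indeed, the jumps with $|\Delta Y_v|\le1$ contribute a compensated Poisson integral which converges in $L^2$, and the larger jumps are locally finite in number.

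Assume \eqref{eq:SM}. By \eqref{eq:LI} with $h=1$, the limit in \eqref{eq:Y0} exists. By the L\'evy--It\^o decomposition, $Y^0$ is a $\G$-L\'evy process with L\'evy measure $\nu_0$, and it is independent of the jumps of $(Y,D)$ for which $\Delta D>0$. As $Y^0$ and $D$ have no common jumps, $(Y^0)^\circ=Y^0_E$. By Lemma \ref{lem:calendar}(c), both $(y^2\ind_{\{|y|\le1\}})*\eta$ and $\Lambda^{|m|}$ are finite. Hence
\[
X':=(y\ind_{\{|y|\le1\}})*(\mu-\eta)+(y\ind_{\{|y|>1\}})*\mu+\int_0^\bullet m(A_s)\lambda(A_s)\diff s
\]
is an $\F$-semimartingale. It satisfies $\ind_{\{A>\eps\}}\cdot X'=(Y^{1,\eps})^\circ$ and $\ind_{\{A=0\}}\cdot X'=0$. Letting $\eps\downarrow0$ yields $X'=(Y-Y^0)^\circ$, that is, $X=Y^0_E+X'$.

In particular, $Y^0_E$ is $\F$-adapted. After we subtract its jumps of modulus larger than one and a suitable multiple of $E$, it is a local martingale by Lemma \ref{lem:calendar}(b). Thus $X$ is a semimartingale. Since $Y^0_E$ is constant on each $[D_{u-},D_u]$, we have $\ind_{\{A>\eps\}}\cdot Y^0_E=0$ for all $\eps>0$, and therefore $\ind_{\{A=0\}}\cdot X=Y^0_E$.

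Now suppose that \eqref{eq:SM} fails. Then $Y$ has infinite L\'evy measure, so its jump times are dense. Consequently,
\[
A_t=\sup\{a\in[0,t]:X\text{ is constant on }[t-a,t)\},
\]
and $A$ is predictable for every augmented filtration to which $X$ is adapted. Suppose $X$ were a semimartingale on $[0,T]$ for such a filtration, and take $h:=\sgn m$. The set $\{A>\eps\}$ is a locally finite union of stochastic intervals on which $X$ moves only at the right endpoint. Hence
\[
\big(h(A)\ind_{\{A>\eps\}}\big)\cdot X=(Y^{h,\eps})^\circ .
\]
By dominated convergence for stochastic integrals, these processes converge uniformly on $[0,T]$ in probability as $\eps\downarrow0$. Choose $u>0$ with $\Pro(D_u\le T)>0$. Their value at time $D_u$ is $Y^{h,\eps}_u$, which tends to $+\infty$ in probability by \eqref{eq:LI}. This is a contradiction.
\end{proof}

\begin{cor}\label{cor:semi}
For $\alpha\in(1,2]$, the price $S$ in \eqref{eq:limit} is a semimartingale if and only if $\E[\xi]=0$. For $\alpha=1$, it is a semimartingale if and only if $\int_1^\infty|\E[\xi\ind_{\{|\xi|\le x\}}]|\,x^{-1}\diff x<\infty$.
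\end{cor}

\begin{proof}
By Theorem \ref{thm:semi}, it suffices to consider the filtration $\F$, which does not depend on $\rho$. As $G$ is adapted and increasing, we may take $\rho=0$. Then $m(a)=a^\gamma\E[\xi\ind_{\{|\xi|\le a^{-\gamma}\}}]$. For $\alpha=1$, substitute $x=a^{-\gamma}$ in \eqref{eq:SM}.

Let $\alpha>1$. If $\E[\xi]\neq0$, then $m(a)\sim a^\gamma\E[\xi]$ as $a\downarrow0$, and \eqref{eq:SM} fails because $\gamma<\beta$. If $\E[\xi]=0$, then $|m(a)|\le\int_{|y|>1}|y|\diff K_a$, which is $\Pi$-integrable because $\E|Z_1|<\infty$.
\end{proof}

\begin{example}\label{ex:nonsemi}
Fix $\alpha\in[1,2)$ and $\beta\in(0,1)$. Let $\Pro(J>x)=x^{-\beta}$ for $x\ge1$, let $\tilde J$ be an independent copy of $J$, and set
\[
\zeta:=J^\gamma-\tilde J^\gamma .
\]
The variables $J^\gamma$ and $\tilde J^\gamma$ are Pareto of index $\alpha$. The classical stable limit theorem applies to $(J^\gamma,J)$ and to $\tilde J^\gamma$, and the centering constants cancel. Thus \eqref{eq:doa} holds, with $\zeta$ symmetric and $Z$ a symmetric $\alpha$-stable process. Here $\xi=1$, so the limiting price is not a semimartingale in any filtration. With $\rho=r=0$ and $H^n=0$, all the hypotheses of \cite[Prop.~4.1]{SW} hold, while its first conclusion does not.
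\end{example}

\section{Instability of the financial gain}\label{sect:gain}

Even when the limit is a semimartingale, the gains need not converge. The sufficient condition of \cite{SW2} reads
\begin{equation}\label{eq:CC}\tag{CC}
\begin{cases}
\E[\zeta\mid J]=0\ \text{ a.s.}, & \text{if }1<\alpha\le2,\\
\sup_{x>0}\E\big|\E[\zeta\ind_{\{|\zeta|\le x\}}\mid J]\big|<\infty, & \text{if }\alpha=1.
\end{cases}
\end{equation}
Under \eqref{eq:CC}, the CTRWs have good decompositions by \cite[Thm.~3.5]{SW2}. The proof of \cite[Prop.~4.1]{SW}, which rests on \cite{SW3}, then applies with the limit \eqref{eq:limit}. That is, for adapted c\`adl\`ag strategies with $(H^n,S^n)\Rightarrow(H,S)$ in J1, the gains $H^n_-\cdot S^n$ converge to $H_-\cdot S$.

We show that this conclusion is false for every pair $(\zeta,J)$ that violates \eqref{eq:CC}. Write
\[
\zeta^n_k:=n^{-\gamma}\zeta_k,\qquad\bar\zeta^n_k:=\zeta^n_k\ind_{\{|\zeta^n_k|\le1\}},\qquad v_n:=n^\beta\,\E\big|\E[\bar\zeta^n_1\mid J_1]\big| .
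\]

\begin{prop}\label{prop:gain}
Assume \eqref{eq:doa} and suppose that \eqref{eq:CC} fails. Along a subsequence, we then have $v_n\to\infty$, and there are c\`adl\`ag $\F^n$-adapted strategies with $|H^nS^n|\le2/v_n$ such that, in J1,
\[
(H^n,S^n)\;\Rightarrow\;(0,S)\qquad\text{but}\qquad\int_0^\bullet H^n_{s-}\diff S^n_s\;\Rightarrow\;E.
\]
If $\alpha>1$, this holds along the whole sequence, with $v_n\sim n^{\beta-\gamma}\,\E|\E[\zeta\mid J]|$. The size of the positions is then of optimal order: if $n^{\beta-\gamma}H^nS^n\to0$ ucp, the gains tend to zero ucp.
\end{prop}

\begin{proof}
By \eqref{eq:doa}, we have $\Pro(|\zeta|>x)=O(x^{-\alpha})$, and $\E[\zeta^2]<\infty$ if $\alpha=2$. For $\alpha>1$, the asymptotics of $v_n$ follow from $\E|\zeta|<\infty$. For $\alpha=1$, $v_n$ is the expectation in \eqref{eq:CC} at $x=n^\beta$. That expectation changes by $O(1)$ between $n^\beta$ and $(n+1)^\beta$, so $(v_n)$ is unbounded.

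Approximating the sign of $\E[\bar\zeta^n_1\mid J_1=\cdot\,]$ in $L^1$ of the law of $J$ and then rescaling, we find a continuous function $h_n$ with $|h_n|\le1$ and $n^\beta\E[h_n(J_1)\bar\zeta^n_1]=v_n/2$. Set
\[
H^n_t:=\frac{2\,h_n(nt-L_{N(nt)})}{v_nS^n_t}.
\]
Then $H^n\to0$ ucp, as $R^n$ is tight. With $\Delta^n_k:=\zeta^n_k+\rho J_k/n$, the gain at time $t$ is
\begin{align*}
\frac2{v_n}\sum_{k\le N(nt)}h_n(J_k)\big(e^{\Delta^n_k}-1\big)
=\frac{N(nt)}{n^\beta}&+\frac2{v_n}\sum_{k\le N(nt)}\big(h_n(J_k)\bar\zeta^n_k-\E[h_n(J_k)\bar\zeta^n_k]\big)\\
&+\frac2{v_n}\sum_{k\le N(nt)}h_n(J_k)\big(e^{\Delta^n_k}-1-\bar\zeta^n_k\big).
\end{align*}
Fix $T>0$. Since $n^{-\beta}N(nT)$ is tight and $n^\beta\E[(\bar\zeta^n_1)^2]=O(1)$, Kolmogorov's inequality shows that the first sum on the right is bounded in probability, uniformly in $t\le T$. For the second sum, we use
\[
|e^{\Delta^n_k}-1-\bar\zeta^n_k|\le(\Delta^n_k)^2e^{|\Delta^n_k|}+|\rho|J_k/n+(\zeta^n_k)^2.
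\]
The tail bounds make $\sum_{k\le N(nT)}(\zeta^n_k)^2$ tight, while $\sum_{k\le N(nT)}J_k/n\le T$. Hence the right side, summed over $k\le N(nT)$, is tight. As $v_n\to\infty$, the gain differs from $n^{-\beta}N(n\bullet)$ by a term that vanishes ucp, and so it converges to $E$.

For $\alpha>1$, the same bound and $\E|\zeta|<\infty$ show that $n^{\gamma-\beta}\sum_{k\le N(nT)}|e^{\Delta^n_k}-1|$ is tight. This proves the last assertion.
\end{proof}

The instability need not be visible in the limiting price. Let $\zeta$ be a bounded, centered, non-zero function of $J$, and take $\rho=0$. Then $S$ is a geometric Brownian motion run on an independent inverse stable clock. Nevertheless, positions of order $n^{-\beta/2}$ earn a gain of order one.

\section{Absence of arbitrage in the limit}\label{sect:arb}

We return to the general setting of Section \ref{subsect:general} and add a bank account with rate $r\in\R$. The discounted price is $\tilde S_t:=e^{X_t-rt}$. Between price moves it drifts at rate $-r$, and only the jump that ends the waiting period can offset this. Jacquier \& Torricelli \cite{JT} cancel the drift by adding $rt$ to the log-price from the outside, which corresponds to $r=0$ here, and they construct pricing measures for their two models. Pricing in their coupled model is studied further in \cite{ASTT}. We give a criterion for every coupling and every $r$.

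An \emph{equivalent local martingale measure} (ELMM) on $[0,T]$ is a probability $\Q\sim\Pro$ under which $\tilde S$ is an $\F$-local martingale on $[0,T]$. By Theorem \ref{thm:semi}, none exists unless \eqref{eq:SM} holds, so we assume \eqref{eq:SM}. Existence of an ELMM is then equivalent to no free lunch with vanishing risk \cite{DS}. A \emph{wealth process} is a non-negative process of the form $V=1+H\cdot\tilde S$. There is an \emph{unbounded profit} on $[0,T]$ if the values $V_T$ of the wealth processes are not bounded in probability.

From now on, $z:=e^y-1$ is the simple return associated with a jump $y$. Set
\[
\kappa(a):=r/\lambda(a),\qquad I_a:=\{p\in\R: pz\ge-\tfrac12\ \ K_a\text{-a.s.}\},
\]
so that $I_a$ is an interval containing zero, and define
\begin{equation}\label{eq:h}
\phi_a(p):=\int\frac{pz}{1+pz}\diff K_a-p\,\kappa(a),\qquad\hh(a):=\sup_{p\in I_a}\phi_a(p)\in[0,\infty].
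\end{equation}
Since $\phi_a$ is continuous on $I_a$, the supremum can be restricted to rational $p$, and $\hh$ is Borel.

\begin{theorem}\label{thm:arb}
Assume \eqref{eq:A} and \eqref{eq:SM}. The following are equivalent.
\begin{enumerate}[(a)]
\item For every $T>0$, there is an ELMM on $[0,T]$.
\item For every $T>0$, there is no unbounded profit on $[0,T]$.
\item The following three conditions hold:
\begin{enumerate}[(i)]
\item the L\'evy process $Y^0$ in \eqref{eq:Y0} is either zero or not monotone;
\item $\int_0^T\hh(a)\,\Pi(\mathrm{d}a)<\infty$ for every $T>0$;
\item if $r=0$, then, for a.e.~$a$, either $K_a=\delta_0$ or $K_a$ charges both open half-lines.
\end{enumerate}
\end{enumerate}
If the integral in (ii) is infinite for every $T>0$, there are positive wealth processes $V^k$ such that $V^k_t\to\infty$ in probability for every $t>0$.
\end{theorem}

For general semimartingales, (b) is strictly weaker than (a), and Karatzas \& Kardaras \cite{KK} characterise it through the existence of the num\'eraire portfolio. For exponential L\'evy models, the two are known to coincide. We shall use the following fact \cite[Prop.~9.9]{CT}, \cite{Kardaras}: if a L\'evy process is not monotone, there is a locally equivalent change of measure which preserves the L\'evy property and makes its exponential a martingale. This accounts for (i). The contribution of the waiting periods, described by (ii) and (iii), is what is new here.

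The proof uses the standard duality between Hellinger distance and the utility $-1/x$ (see e.g.~\cite{CSL}), in the elementary form
\begin{equation}\label{eq:dual}
\inf_{w>0}\big\{(1-\sqrt w)^2+xw\big\}=\begin{cases}x/(1+x),&x>-1,\\-\infty,&x\le-1.\end{cases}
\end{equation}
We first solve the pricing problem at each fixed age.

\begin{lemma}\label{lem:static}
Suppose that $\hh(a)<\infty$ for every $a>0$, and that (iii) holds for every $a>0$. Then there is a Borel function $w(a,y)>0$ such that, for all $a>0$,
\begin{equation}\label{eq:w}
\int|z|w\diff K_a<\infty,\qquad\int zw\diff K_a=\kappa(a),\qquad\int(1-\sqrt w)^2\diff K_a\le2\hh(a)+(1\wedge a).
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$ and drop it from the notation. If $K=\delta_0$, then $\hh<\infty$ forces $\kappa=0$, and we take $w=1$. Assume that $K\ne\delta_0$. Let $\mathcal W$ be the set of positive Borel functions $w$ for which $(1+|z|)w$ is bounded. The set $\mathcal C:=\{\int zw\diff K:w\in\mathcal W\}$ is $\R$, $(0,\infty)$, or $(-\infty,0)$, according to the half-lines that $K$ charges.

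We have $\kappa\in\mathcal C$. For $\kappa=0$, this is (iii). If $\kappa>0$ and $K(0,\infty)=0$, then $I\supseteq(-\infty,0]$ and $\phi(p)\ge-p\kappa$ there, which contradicts $\hh<\infty$. The case $\kappa<0$ is symmetric.

On the open interval $\mathcal C$, the function
\[
c(x):=\inf\Big\{\int(1-\sqrt w)^2\diff K\;:\;w\in\mathcal W,\ \int zw\diff K=x\Big\}
\]
is finite and convex. Let $-p$ be a subgradient at $\kappa$. Then
\[
0\le c(\kappa)\le\int\big((1-\sqrt w)^2+pzw\big)\diff K-p\kappa\qquad\text{for all }w\in\mathcal W.
\]
Let $w^*:=(1+pz)^{-2}$ where $pz>-1$, and $w^*:=\infty$ elsewhere. As $w$ increases from $0$ to $w^*$, the integrand decreases from $1$ to the infimum in \eqref{eq:dual} with $x=pz$. Insert $w=w^*\wedge j/(1+|z|)$ and let $j\to\infty$. Monotone convergence shows that $pz>-1$ $K$-a.s., so $p/2\in I$, and that
\[
c(\kappa)\le\int\frac{pz}{1+pz}\diff K-p\kappa\le2\phi(p/2)\le2\hh .
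\]
The second inequality holds by concavity of $x\mapsto x/(1+x)$.

It remains to choose $w$ measurably in $a$. Let $\mathcal W_0$ be the countable set of functions $q/(1+|z|)$, where $q$ is a positive step function with finitely many rational values and rational breakpoints. It is dense in $\mathcal W$ for the norm of $L^1((1+|z|)K)$, and both integrals in the definition of $c$ are continuous for this norm. Since $c$ is continuous at $\kappa$, there are $w_\pm\in\mathcal W_0$ with
\[
\int zw_-\diff K<\kappa<\int zw_+\diff K\qquad\text{and}\qquad\int(1-\sqrt{w_\pm})^2\diff K<2\hh+(1\wedge a).
\]
Take the first such pair in a fixed enumeration, and let $w$ be its convex combination with $\int zw\diff K=\kappa$. This choice is Borel in $(a,y)$, and it satisfies \eqref{eq:w} by convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arb}]
By It\^o's formula, the return process $U:=(1/\tilde S_-)\cdot\tilde S$ is
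\[
U_t=X_t-rt+\tfrac12[X]^c_t+\sum_{s\le t}\big(e^{\Delta X_s}-1-\Delta X_s\big).
\]
By Theorem \ref{thm:semi}, $U^0:=\ind_{\{A=0\}}\cdot U$ is therefore the stochastic logarithm of $\exp(Y^0_E)$. If $p$ is a bounded Borel function that vanishes near zero, then
\begin{equation}\label{eq:pU}
p(A)\cdot U=(p(A)z)*\mu-r\int_0^\bullet p(A_s)\diff s .
\end{equation}

\emph{(a) implies (b).} Under an ELMM, every wealth process is a supermartingale \cite{AS}. Hence the values $V_T$ are bounded in probability.

\emph{(b) implies (c).} If (i) fails, then $U^0$ is monotone and not identically zero. For the appropriate sign, the processes $1\pm kU^0$ give an unbounded profit on a large enough horizon. Suppose (iii) fails. Then $r=0$, and there is a Borel set $B$ of positive measure, bounded away from zero, on which the $K_a$ differ from $\delta_0$ and are carried by one fixed closed half-line. By \eqref{eq:pU}, the same argument applies to $\ind_B(A)\cdot U$.

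Now suppose (ii) fails. Enumerate the rationals, starting with zero. For $a>1/k$, let $p_k(a)$ be the first maximiser of $\phi_a$ among those of the first $k$ rationals that lie in $I_a$. For $a\le1/k$, let $p_k(a):=0$. Then $g_k(a):=\phi_a(p_k(a))$ is non-negative and increases to $\hh(a)$. Investing the fraction $p_k(A)$ of one's wealth in the asset gives the positive wealth process
\begin{equation}\label{eq:V}
V^k_t:=\mathcal E\big(p_k(A)\cdot U\big)_t=\exp\Big(-r\int_0^tp_k(A_s)\diff s\Big)\prod_{s\le t}\big(1+p_k(A_s)(e^{\Delta X_s}-1)\big).
\end{equation}
Since $\lambda\kappa=r$, the definition \eqref{eq:h} gives
\[
\frac{\exp(\Lambda^{g_k})}{V^k}=\mathcal E\Big(-\frac{p_k(A)z}{1+p_k(A)z}*(\mu-\eta)\Big).
\]
By Lemma \ref{lem:calendar}(a), this is a positive local martingale, and Markov's inequality yields the lower bound
\begin{equation}\label{eq:lower}
\Pro\big(\log V^k_t\ge\Lambda^{g_k}_t-x\big)\ge1-e^{-x},\qquad x>0 .
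\end{equation}
As $\Lambda^{g_k}_t\uparrow\Lambda^{\hh}_t$, we get $V^k_t\to\infty$ in probability on $\{\Lambda^\hh_t=\infty\}$. Lemma \ref{lem:calendar}(c) now shows that (b) fails. It also proves the last assertion of the theorem.

\emph{(c) implies (a).} After redefining $K_a$ as $\frac12(\delta_{-1}+\delta_1)$ on a null set of ages, Lemma \ref{lem:static} applies. Fix $T>0$, take $w$ from that lemma for $a\le T$, and set $w:=1$ for $a>T$. By (ii),
\begin{equation}\label{eq:hell}
\iint(1-\sqrt w)^2\diff K_a\diff\Pi<\infty .
\end{equation}
Our aim is to multiply the compensator $\eta$ by $w$. We first find the change of L\'evy measure that does so.

Let $\bar w(a):=\int w\diff K_a$. By Jensen's inequality, $\int(1-\sqrt{\bar w})^2\diff\Pi<\infty$. Splitting according to whether $\bar w>4$, we see that $\bar w-1\in L^1(\Pi)+L^2(\Pi)$. Set
\[
\Theta(a):=\int_0^a(\bar w(b)-1)\,\frac{\Pi(\mathrm{d}b)}{\bar\Pi(b)} .
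\]
The substitution $x=\bar\Pi(a)$ turns $\Pi$ into Lebesgue measure on $(0,\infty)$. It turns the map from $\bar w-1$ to $\Theta$ into the operator $f\mapsto\int_x^\infty f(v)v^{-1}\diff v$. This operator is bounded on $L^1$ by Fubini's theorem and on $L^2$ by Hardy's inequality \cite[Thm.~328]{HLP}. So the integral defining $\Theta$ converges absolutely, and $\Theta\in L^1(\Pi)+L^2(\Pi)$. Moreover, $\Theta$ is continuous, vanishes at zero, and is constant beyond $T$. It is therefore bounded, and it follows that $\Theta\in L^2(\Pi)$.

Define $\psi(a,y):=w(a,y)e^{-\Theta(a)}$. We have $(1-\sqrt\psi)^2\le2e^{-\Theta}(1-\sqrt w)^2+2(1-e^{-\Theta/2})^2$, so \eqref{eq:hell} also holds for $\psi$. Write the measure $\psi K_a\Pi$ as $K_a^*\Pi^*$, where $K_a^*:=wK_a/\bar w(a)$ and $\Pi^*:=\bar we^{-\Theta}\Pi$. The function $\bar\Pi e^{-\Theta}$ vanishes at infinity and has derivative $-\bar we^{-\Theta}\pi$ a.e. Hence it is the tail of $\Pi^*$, and the hazard rate $\lambda^*$ of $\Pi^*$ satisfies
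\begin{equation}\label{eq:star}
\lambda^*(a)K^*_a=\lambda(a)\,w(a,\cdot)K_a .
\end{equation}

Let $\mathcal N$ be the Poisson random measure of the points $(u,\Delta Y_u,\Delta D_u)$ with $\Delta D_u>0$. Since $\psi>0$ satisfies \eqref{eq:hell}, there is a positive martingale $M'$, adapted to $\mathcal N$, which as a density process multiplies the intensity of $\mathcal N$ by $\psi$ \cite[Thms.~33.1 \& 33.2]{Sato}. By (i) and the fact recalled after the theorem, there is a positive density martingale $M^0$, adapted to $Y^0$, such that $M^0e^{Y^0}$ is a martingale. The objects $Y^0$ and $\mathcal N$ are independent and generate $\G$. So $M:=M^0M'$ and $Me^{Y^0}$ are $\G$-martingales.

Let $\tau:=E_T$. Under $M_u\diff\Pro$, the process $D$ is a subordinator on $[0,u]$ with L\'evy measure $\Pi^*\neq0$. Hence $\E[M_u\ind_{\{\tau>u\}}]\le\E[M_u\ind_{\{D_u\le T\}}]\to0$ as $u\to\infty$. It follows that $\E[M_\tau]=1$, so $\mathrm{d}\Q:=M_\tau\diff\Pro$ defines a probability equivalent to $\Pro$.

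Under $\Q$, the process $\exp(Y^0_{\bullet\wedge\tau})$ is a $\G$-martingale. The proof of Lemma \ref{lem:calendar}(b) shows that $\exp(Y^0_E)$, and hence $U^0$, is a $\Q$-local martingale on $[0,T]$. By Girsanov's theorem, $\mathcal N$ has $\Q$-compensator $\mathrm{d}u\,K_a^*\Pi^*$ on $[0,\tau]$. If $H$ vanishes after time $T$, then $\hat H$ in \eqref{eq:Hhat} can be taken to vanish for $u>\tau$. The proof of Lemma \ref{lem:calendar}(a) and \eqref{eq:star} therefore show that $\mu$ has $\Q$-compensator $w(A_t,y)\,\eta(\mathrm{d}t,\mathrm{d}y)$ on $[0,T]$.

Finally, let $B_k:=\{a\in(1/k,T]:\lambda(a)\int|z|w\diff K_a\le k\}$. Since $\lambda(a)\int zw\diff K_a=r$ for $a\le T$, \eqref{eq:pU} shows that $\ind_{B_k}(A)\cdot U$ is a $\Q$-martingale on $[0,T]$. The predictable sets $\{A=0\}\cup\{A\in B_k\}$ increase and cover $\Omega\times[0,T]$. Thus $U$, and hence $\tilde S$, is a $\sigma$-martingale there \cite[Sect.~III.6e]{JS}. Being positive, $\tilde S$ is a $\Q$-local martingale on $[0,T]$ by \cite{AS}.
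\end{proof}

\begin{remark}
Suppose that every $K_a$ has support unbounded in both directions. Then $I_a=[0,\frac12]$, and
\[
\hh(a)\le|m(a)|+\int(y^2\wedge1)\diff K_a+|\kappa(a)|.
\]
As $\int_0^T|\kappa|\diff\Pi=|r|\int_0^T\bar\Pi(a)\diff a<\infty$, conditions (ii) and (iii) hold under \eqref{eq:SM}. In the coupled model of \cite{JT}, we have $Y=\tilde Z_D$ for a L\'evy process $\tilde Z$ independent of $D$. There, $K_a=\mathrm{Law}(\tilde Z_a)$, $m(a)=O(a)$, and $Y^0=0$, by \cite[Thm.~30.1 \& Lem.~30.3]{Sato}. If $\tilde Z$ has a Gaussian part or jumps of both signs, this model thus has ELMMs for every $r$, with no need to add $rt$ to the log-price.
\end{remark}

\section{Interest in tick-by-tick models}\label{sect:interest}

The choice $\rho=r$ in \cite{SW} repays, at each tick, the interest that has accrued since the previous one. However, an investor may enter in the middle of a waiting period. At age $a$, the payment $\rho a$ arrives with intensity $\beta/a$, so the expected rate of payment is $\beta\rho$. This suggests that the relevant quantity is
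\[
\delta:=\rho-r/\beta .
\]
The next result says when the risk in the coupled jumps is enough to prevent a non-zero $\delta$ from being exploited. By Corollary \ref{cor:semi} and Theorem \ref{thm:semi}, there is no ELMM if $\E[\xi]\neq0$.

\begin{theorem}\label{thm:phase}
Let $S$ be the limit \eqref{eq:limit} with $\alpha\in(1,2]$, and let $r>0$ and $\rho\ge0$. Suppose that $\E[\xi]=0$ and $\E[\xi^2]<\infty$. Then $e^{-rt}S_t$ has an ELMM on every finite horizon if and only if at least one of the following holds:
\begin{enumerate}[(1)]
\item $\rho=r/\beta$;
\item $\delta\xi$ is essentially unbounded from below;
\item $\Pro(\xi\ne0)>0$ and $1/\beta>1/\alpha+1/2$.
\end{enumerate}
If none of them holds, there are positive wealth processes with $V^k_t\to\infty$ in probability for every $t>0$. The sufficiency of (1), (2), or (3) does not require $\E[\xi^2]<\infty$.
\end{theorem}

\begin{proof}
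We apply Theorem \ref{thm:arb}. Condition \eqref{eq:SM} holds by Corollary \ref{cor:semi} and Theorem \ref{thm:semi}, and (iii) is void as $r>0$. The term $\rho D$ cancels in \eqref{eq:Y0}, so the scaling of $(Z,D)$ makes $Y^0$ either zero or strictly $\alpha$-stable. Since $\alpha>1$, (i) holds. It remains to decide (ii). By \eqref{eq:xi},
\begin{equation}\label{eq:mean}
\int y\diff K_a-\kappa(a)=\delta a .
\end{equation}

\emph{Sufficiency.} Let $w_0(y):=y/(e^y-1)$, with $w_0(0):=1$, and set $q(a):=\int(1-\sqrt{w_0})^2\diff K_a$. We have $(1-\sqrt{w_0})^2\le C(y^2\wedge|y|)$ and $\E|Z_1|<\infty$, so $\int_0^Tq\diff\Pi<\infty$ for all $T$. As $zw_0=y$, it follows from \eqref{eq:dual} and \eqref{eq:mean} that
\[
\phi_a(p)\le q(a)+p\,\delta a,\qquad p\in I_a .
\]
This gives (ii) in case (1). In case (2), either $\delta>0$ and $z$ takes values arbitrarily close to $-1$, which forces $p\le\frac12$, or $\delta<0$ and $z$ is unbounded from above, which forces $p\ge0$. Either way, $\hh(a)\le q(a)+|\delta|a/2$, and (ii) follows.

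In case (3), regard $\xi=(y-\rho a)a^{-\gamma}$ as a function of $y$. For small $a$, take
\[
w:=w_0\,(1+b\sgn\xi),\qquad b:=\frac{-\delta a}{a^\gamma\E|\xi|+\rho a\,\E[\sgn\xi]}=O(a^{1-\gamma}).
\]
Then $|b|<1$ and $\int zw\diff K_a=\kappa(a)$, so \eqref{eq:dual} gives
\[
\hh(a)\le\int(1-\sqrt w)^2\diff K_a\le4q(a)+2b^2 .
\]
The inequality in (3) says that $2-2\gamma>\beta$, so this bound is $\Pi$-integrable near zero. To treat the other ages, pick $x_0>0$ with $\Pro(\xi\ge x_0)>0$. As $\rho\ge0$, every $p\in I_a$ satisfies $p\ge-1/(2(e^{a^\gamma x_0}-1))$. Since $\phi_a(p)\le1-p\kappa(a)$ and $\kappa>0$, the function $\hh$ is bounded on compact subsets of $(0,\infty)$. Hence (ii) holds.

\emph{Necessity.} Suppose that (1), (2), and (3) all fail. Set $\sigma:=1$ if $\xi=0$ a.s., and $\sigma:=\gamma$ otherwise. In both cases, $2-2\sigma\le\beta$ and $\frac12<\sigma\le1$. Since $\E[\xi^2]<\infty$ and $\delta\xi$ is bounded from below, there is $C>0$ such that, for $a\le1$,
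\[
\int y^2\diff K_a\le Ca^{2\sigma}\qquad\text{and}\qquad\delta z\ge-Ca^\sigma\quad K_a\text{-a.s.}
\]
We shall use the inequality
\begin{equation}\label{eq:elem}
\frac{pz}{1+pz}\ge py-9p^2y^2\qquad\text{whenever }|p|\ge1\text{ and }pz\ge-\tfrac12 .
\end{equation}
For $|y|\le1$, the left side is at least $pz-2p^2z^2$, and we have $|z-y|\le y^2$ and $|z|\le2|y|$. For $|y|>1$, the left side is at least $-1$, and the right side is at most $-8$.

Take $p(a):=\delta a^{1-2\sigma}/(18C)$. Then $p(a)\in I_a$ for $a\le1$. As $\delta\neq0$, there is $a_0\in(0,1]$ such that $|p(a)|\ge1$ for $a\le a_0$. By \eqref{eq:mean} and \eqref{eq:elem},
\[
\hh(a)\ge\phi_a(p(a))\ge p(a)\,\delta a-9Cp(a)^2a^{2\sigma}=\frac{\delta^2}{36C}\,a^{2-2\sigma},\qquad a\le a_0 .
\]
Since $2-2\sigma\le\beta$, we get $\int_0^T\hh\diff\Pi=\infty$ for every $T>0$. The last assertion of Theorem \ref{thm:arb} completes the proof.
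\end{proof}

For uncoupled CTRWs we have $\xi=0$, so $\rho=r/\beta$ is the only non-negative crediting rate that is free of arbitrage. In particular, $\rho=r$ is ruled out, and the profit is made by shorting the asset early in each waiting period. Tempering the innovations does not help. Indeed, if $Z$ is any non-monotone L\'evy process independent of $D$, then $Y^0=Z$ and $K_a=\delta_{\rho a}$, and the same proof applies.

\begin{example}
Let $\alpha\in(1,2)$, let $J$ be as in Example \ref{ex:nonsemi}, and set $\zeta:=\pm J^\gamma$ with an independent fair sign. This is the generalised L\'evy walk coupling of \cite{KBS}. Condition \eqref{eq:CC} holds, so the limit is a semimartingale and the gains are stable. Here $\xi=\pm1$. For $r>0$ and any $\rho\ge0$ other than $r/\beta$, including $\rho=0$ and $\rho=r$, Theorem \ref{thm:phase} shows that ELMMs exist if and only if
\[
\beta<\frac{2\alpha}{2+\alpha}.
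\]
At and above this threshold, there is an unbounded profit on every horizon.
\end{example}

\begin{remark}
These profits can be approached in the tick-by-tick markets themselves. In the proof of necessity above, \eqref{eq:V} and \eqref{eq:lower} apply to the explicit fractions $p_k:=p\ind_{(1/k,a_0]}$, and again $V^k_t\to\infty$ in probability. Let $V^{k,n}$ be the value of the same rule applied to $e^{-rt}S^n_t$. It is given by \eqref{eq:V} with $(X,G)$ replaced by $(R^n,L_{N(n\bullet)}/n)$, and this pair converges to $(X,G)$ in J1.

For fixed $k$ and $t$, the formula involves only the age at time $t$ and the finitely many jumps with $\Delta G>1/k$. Almost surely, $(X,G)$ is continuous at $t$, and $G$ has no jump of size $1/k$ or $a_0$. Hence $V^{k,n}_t\Rightarrow V^k_t$, and all factors in the product are positive with probability tending to one. For each fixed $t>0$, a diagonal choice of $k=k_n$ gives self-financing portfolios with initial value one which stay positive on $[0,t]$ with probability tending to one, and whose values at time $t$ tend to infinity in probability.
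\end{remark}

\end{document}
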